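# Networks with prescribed higher-order organization

Claude

*Autonomous unpublished manuscript*

**Motif-based spectral clustering attaches an eigenvalue, an optimal conductance and a best cluster to each motif in a network. For a single motif, the motif Cheeger inequality ties the first two together. Here we ask what ties different motifs together, and find that almost nothing does. For any finite family of connected, pairwise non-isomorphic motifs, one network approximates any prescribed eigenvalues in [0, 1]. Eigenvalues and conductances can also be prescribed jointly, provided each pair satisfies the Cheeger inequality with a margin depending only on the largest motif size. In a related construction, the best clusters are arbitrary prescribed unions of equal blocks of nodes. Finally, on n nodes, almost all directed k-node motifs can be assigned arbitrary bisections as their best clusters until k reaches about √(log₂ n). We locate this threshold to within an additive constant.**

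Benson, Gleich and Leskovec (1) proposed clustering a network by the instances of a small induced subgraph, or motif, $M$. A set of nodes $S$ is scored by its motif conductance
$$\phi_M(S)=\mathrm{cut}_M(S,\bar S)\,/\,\min(\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S)).$$
The motif has $s\ge2$ designated anchor nodes, usually all of its nodes. The cut counts instances with anchors on both sides, and the volume counts anchors of instances lying in the set. Their algorithm records in a matrix $W_M$ how often two nodes anchor a common instance. It then sorts the nodes using the second eigenvector of the normalized Laplacian of $W_M$ and selects a prefix $S_{\rm alg}$. Write $\lambda_M$ for the second eigenvalue and $\phi^*_M$ for the least motif conductance. Then
$$\lambda_M/s\;\le\;\phi^*_M\;\le\;\phi_M(S_{\rm alg})\;\le\;\sqrt{2\lambda_M},\tag{1}$$
and the first term improves to $\lambda_M/2$ when $s=3$.

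A main observation of (1) is that changing the motif can change the answer. In a food web, for example, one motif has a good cluster, while the eigenvalues certify that several others have only poor ones. Yet motifs overlap heavily. A wedge is made of edges, and a long path contains all shorter paths. One might therefore hope to strengthen the theory by combining motifs. The eigenvalues of other motifs might narrow the gap in Equation 1, or a few motifs might predict the clusters of the rest.

We construct networks that rule out such improvements in the worst case. Fix a finite family of connected motifs with pairwise non-isomorphic patterns, such as the 13 directed three-node motifs, or all connected undirected motifs on two to ten nodes.

First, any list of numbers in $[0,1]$ is, to any accuracy, the list of eigenvalues $\lambda_M$ of one network (Theorem 5). For motifs with at most three anchors, the same holds for the optimal conductances in $[0,1/2]$. Both quantities can be prescribed at once whenever their positive target values satisfy
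$$K\lambda_M\le\phi^*_M\le\sqrt{\lambda_M}/K,\tag{2}$$
where $K$ depends only on the largest motif size. In these last networks the algorithm returns a set of conductance of order $\sqrt{\lambda_M}$. Thus the quadratic loss in Equation 1 occurs for every connected motif, and knowing the eigenvalues of all the other motifs in the family does not remove it.

Second, the clusters themselves are free. Choose a number of equal blocks, and for each motif choose a nonempty proper union of blocks. In some network, each chosen union is the unique best cluster for its motif, up to complementation. It beats every other union by as large a factor as desired (Theorem 6). With $2^{13}$ blocks, the 13 three-node motifs can give 13 statistically independent bisections of the same nodes.

Both results come from one construction:

- Step 1: Build a weighted template in which each motif concentrates on its own zone of nodes, while remaining an excellent expander.
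- Step 2: Give the nodes labels, and reweight the links inside each zone according to the labels. Only the motif that owns the zone responds appreciably.
- Step 3: Sample an unweighted network from the template.

These networks are very large, so we also ask how many motifs can be independent on a given number $n$ of nodes. Counting networks shows that at most $(1+o(1))n$ motifs can be assigned arbitrary bisections. For highly connected $k$-node motifs with $1400\le k\le2\sqrt{\log_2n}$, we show that $n^{1-700/k}$ of them can (Theorem 7). This determines, to within an additive constant, the size at which almost all directed motifs stop being independent (Corollary 8).

The closest earlier result is due to Tsourakakis, Pachocki and Mitzenmacher (2), who separated edge expansion from triangle expansion. For edges, examples with a quadratic loss are classical (3). The results here cover all connected motifs, including trees, and control them simultaneously and quantitatively. They show that a nontrivial rule for transferring conclusions between motifs must use some further property of the network. Section S5 gives an example of such a rule.

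# Supplementary Materials

## S1 Derivation and analysis of the construction

We first restate the definitions of (1) in terms of a random instance. We then analyze sampling, zones and labels, in that order.

### S1.1 Review of motif conductance and the motif Laplacian

In a network, two distinct nodes are either unlinked or joined by a link of one of the kinds $\to$, $\leftarrow$, $\leftrightarrow$. For undirected networks only the last kind is used. Theorems 5–7 hold in both settings.

A motif is a weakly connected pattern of links on $\{1,\dots,k\}$ together with a set $\mathcal A$ of $s\ge2$ anchors. It is *simple* if all nodes are anchors. A *family* $\mathcal F$ is a finite set of motifs whose patterns are pairwise non-isomorphic. We write $k_{\max}$ for its largest size.

An *embedding* is a tuple $(v_1,\dots,v_k)$ of distinct nodes inducing exactly the pattern. Its node set and anchor set form an *instance*. Every instance comes from the same number of embeddings.

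Take a uniformly random embedding and, independently, a uniformly random ordered pair $(I,J)$ of distinct anchors. Let $\pi$ be the law of $v_I$. Means, variances and norms of functions on the nodes refer to $\pi$. Put
$$\mathcal E(f)=\tfrac12\mathbb E(f(v_I)-f(v_J))^2=\|f\|^2-\mathbb Ef(v_I)f(v_J).$$
Then
$$\lambda_M=\min_f\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \phi_M(S)=\frac{\Pr(S\text{ separates the anchors})}{s\min(\pi(S),1-\pi(S))}.$$
A *sweep set* is a nonempty proper prefix of the nodes, sorted by a minimizing $f$.

A cut instance contributes between $s-1$ and $s(s-1)/2$ to the cut in $W_M$, and exactly $2$ if $s=3$. Volumes in $W_M$ are $s-1$ times motif volumes. Equation 1 therefore follows from the Cheeger inequality for weighted graphs (4).

### S1.2 Definition of templates and sampled networks

A *template* is a finite set $X$ with positive weights $w_\tau(x,y)$ for each kind of link $\tau$ and all $x,y\in X$, including $x=y$. We require that $w_\to(x,y)=w_\leftarrow(y,x)$ and that $w_\leftrightarrow$ be symmetric. A motif $M$ with link kinds $\tau(i,j)$ defines a law on $X^k$:
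$$\nu_M(x_1,\dots,x_k)\ \propto\prod_{\text{links }\{i,j\}}w_{\tau(i,j)}(x_i,x_j).$$
We use the notation of Section S1.1 for templates, with $(v_1,\dots,v_k)$ drawn from $\nu_M$.

For $f$ with values in $[0,1]$, toss independent coins with biases $f(v_i)$, $i\in\mathcal A$. Let $\mathrm{cut}(f)$ be the probability that they do not all agree. Define
$$\lambda_M(X)=\min\Big(1,\ \min_f\frac{\mathcal E(f)}{\operatorname{Var}f}\Big),\qquad \phi_M^*(X)=\inf_f\frac{\mathrm{cut}(f)}{s\min(\mathbb Ef,1-\mathbb Ef)}\le1.$$
Both are continuous in the weights. Indeed, changing each value of $\nu_M$ by a factor within $e^{\pm t}$ changes each numerator and denominator by such a factor.

The *sampled network* $G_n$ has $n$ nodes of each type $x\in X$. Independently, each pair of nodes of types $x,y$ gets a link of kind $\tau$ with probability $\gamma w_\tau(x,y)$, and otherwise no link. For a function $f$ on its nodes, let $\bar f$ be the function on $X$ obtained by averaging over each type. The next lemma lets us work with templates from now on.

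**Lemma 1.** *Fix $X$ and $\mathcal F$, and let $\gamma\to0$ sufficiently slowly as $n\to\infty$. With probability tending to one, the following hold for every $M\in\mathcal F$, with uniform errors.*

*(a) For each $x\in X^k$ and each node $u$ of type $x_i$, a random embedding has types $x$ and $v_i=u$ with probability $(1+o(1))\nu_M(x)/n$.*

*(b) Each set $S$ separates the anchors with probability $\mathrm{cut}(\overline{\mathbf 1_S})+o(1)$.*

*(c) For each $f$, $\ \mathbb Ef(v_I)f(v_J)=\mathbb E_{\nu_M}\bar f(v_I)\bar f(v_J)+o(1)\|f\|^2$.*

*(d) $\lambda_M\to\lambda_M(X)$ and $\phi^*_M\to\phi^*_M(X)$, and $W_M$ is a connected graph on all the nodes.*

*Proof.* First fix a small $\gamma$. A tuple of distinct nodes with types $x$ is an embedding with probability proportional to $\nu^\gamma(x)$, where $\nu^\gamma=(1+O(\gamma))\nu_M$ is a probability law.

Changing one pair alters the number of embeddings in a product $S_1\times\dots\times S_k$ by $O(n^{k-2})$. By the bounded differences inequality (5), a deviation of $tn^k$ has probability at most $2e^{-\Omega(t^2n^2)}$. There are only $2^{O(n)}$ products. For the count in (a), the $O(n)$ pairs at $u$ have effect $O(n^{k-2})$ and the others have effect $O(n^{k-3})$. A deviation of $tn^{k-1}$ thus has probability at most $2e^{-\Omega(t^2n)}$. Union bounds give (a) and (b) with $\nu^\gamma$ in place of $\nu_M$.

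Let $R$ be the matrix $\Pr(v_I=u,v_J=u')$ minus the type-constant matrix predicted by $\nu^\gamma$. It is symmetric, its entries are $O(n^{-2})$, and its sum over any rectangle is $o(1)$. Hence $|g^TRh|\le o(1)\|g\|_\infty\|h\|_\infty$. The entries of $R^3$ are therefore $o(n^{-4})$, so $\operatorname{tr}R^4=o(n^{-4})$ and $R$ has operator norm $o(1/n)$. Since $\pi(u)=\Theta(1/n)$, this gives (c) for $\nu^\gamma$. Letting $\gamma\to0$ slowly proves (a)–(c).

If $f$ has mean zero and norm one, then (a) shows that $\bar f$ has mean $o(1)$ and norm at most $1+o(1)$. So (c) gives $\lambda_M\ge\lambda_M(X)-o(1)$. The reverse inequality follows by testing functions of the type and functions with $\bar f=0$. Connectivity follows from (a) and $\lambda_M(X)>0$.

When $\pi(S)$ is bounded away from $0$ and $1$, (a) and (b) show that $\phi_M(S)$ is within $o(1)$ of the template ratio of $\overline{\mathbf 1_S}$. Every $f:X\to[0,1]$ is a limit of such averages. For small sets, exactly one anchor lies in $S$ with probability at least $s\pi(S)-s(s-1)\Pr(v_I,v_J\in S)$. Since $\overline{\mathbf 1_S}=O(\pi(S))$, part (c) gives $\phi_M(S)\ge1-O(\pi(S))-o(1)$. As $\phi_M^*(X)\le1$, small sets do not affect the limit. ∎

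### S1.3 Separation of the motifs into zones

The next lemma is the heart of the construction. Distinct motifs distribute themselves slightly differently over a generic, nearly uniform template. A high tensor power turns this slight difference into almost disjoint supports, and it does so without harming expansion.

**Lemma 2.** *For every family $\mathcal F$ and every $\rho\in(0,1)$, there are a template $Y$ and pairwise disjoint zones $Z_M\subset Y$ such that, for each $M\in\mathcal F$ and $(y_1,\dots,y_k)\sim\nu_M$:*

*(a) all the $y_i$ lie in $Z_M$ with probability at least $1-\rho$;*

*(b) if $f$ is a function of one $y_i$ and $g$ is a function of the others, then $|\operatorname{Cov}(f,g)|\le\rho\sqrt{\operatorname{Var}f\operatorname{Var}g}$;*

*(c) $\lambda_M(Y)\ge1-\rho$.*

*Proof.* Start with $\Omega=\{0,1,\dots,k_{\max}\}$ and treat its weights as variables. Let $P_{M,i}(\omega)$ be the total unnormalized weight of the tuples for $M$ with $x_i=\omega$. We claim that for $M\ne M'$ and all $i,j$, the polynomial
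$$P_{M,i}(1)P_{M',j}(0)-P_{M,i}(0)P_{M',j}(1)\tag{S1}$$
is nonzero.

Set $w_\tau(0,0)=1$, and set all weights between $0$ and the other elements to zero. By connectivity, (S1) becomes $P_{M,i}(1)-P_{M',j}(1)$, summed over tuples avoiding $0$. We may assume that $M$ has at least as many nodes as $M'$. An injective tuple for $M$ with $x_i=1$ contributes a monomial listing the links of a copy of $M$. A tuple for $M'$ with the same monomial would map the links of $M'$ bijectively onto these links, preserving their kinds. It would be onto the nodes of the copy, hence bijective, and hence an isomorphism. This proves the claim.

Choose the weights in $(1,1+\eta)$ so that none of the finitely many polynomials (S1) vanishes. The marginal laws $\pi_{M,i}$ of the $x_i$ then satisfy $\pi_{M,i}\ne\pi_{M',j}$ whenever $M\ne M'$.

For small $\eta$, the law $\nu_M$ is at least $1-\rho$ times the product of the law of $x_i$ and the joint law of the other entries. It is thus a mixture of that product, with weight $1-\rho$, and another coupling of the same two laws. Cauchy–Schwarz gives (b) for $\Omega$.

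Now let $Y=\Omega^N$, multiplying the weights across coordinates. Each $\nu_M$ becomes its own $N$-fold product. Property (b) says that all singular values of a conditional expectation operator, apart from the one for constants, are at most $\rho$. Singular values multiply under tensor products, so (b) holds for $Y$. This is Witsenhausen's argument (6).

Let $Z_M$ consist of the strings whose empirical distribution is within distance $\xi$ of some $\pi_{M,i}$. For small $\xi$ the zones are disjoint. For large $N$, the law of large numbers gives (a).

For (c), let $f$ have mean zero and norm one, and put $\mu_i=\mathbb Ef(y_i)$. Since $I$ and $J$ are drawn without replacement, $\mathbb E\mu_I\mu_J\le(\mathbb E\mu_I)^2=0$. By (b), $\mathbb Ef(y_I)f(y_J)\le\rho$. ∎

### S1.4 Control of each motif through labels

A *kernel* on a finite abelian group $\Gamma$ is an even function $\kappa:\Gamma\to(0,1]$. For a motif $M$ it defines the law $\sigma(a_1,\dots,a_k)\propto\prod_{\text{links}}\kappa(a_i-a_j)$.

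Suppose the nodes of a template or network have labels in $\Gamma$, and let $a_i$ be the label of $v_i$. For a function $f$ on the nodes, put
$$\hat f(i,a)=\mathbb E[f(v_i)\mid a_i=a],\qquad \hat f_I=\hat f(I,a_I).$$
We say that $M$ is *$\delta$-governed by $\kappa$* if the law of $(a_1,\dots,a_k)$ is pointwise within a factor $1\pm\delta$ of $\sigma$, and
$$|\mathbb Ef(v_I)f(v_J)-\mathbb E\hat f_I\hat f_J|\le\delta\|f\|^2\quad\text{for all }f.\tag{S2}$$
Because (S2) covers all functions, it also excludes spurious clusters of tiny volume. We now show that each motif can be given its own kernel.

**Lemma 3.** *Fix $\mathcal F$, groups $\Gamma_M$, and $\kappa_0,\delta>0$. Take $Y$ from Lemma 2 with $\rho$ sufficiently small. Given any kernels $\kappa_M\ge\kappa_0$, define a template on $X=Y\times\prod_M\Gamma_M$ as follows. The weight between $(y,a)$ and $(y',a')$ is $w_\tau(y,y')$, multiplied by $\kappa_M(a_M-a'_M)$ if $y$ and $y'$ both lie in $Z_M$.*

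*Then each $M$, with labels given by the coordinate in $\Gamma_M$, is $\delta$-governed by $\kappa_M$ in $X$. For large $n$, it is $2\delta$-governed in the networks of Lemma 1.*

*Proof.* Fix $M$. Implied constants depend only on $\mathcal F$, the groups and $\kappa_0$. Define a reference law, with expectation $\mathbb E_0$, by three independent choices:

- the $y_i$ follow the law for $M$ on $Y$;
- the $\Gamma_M$-labels follow $\sigma$;
- all other labels are independent and uniform.

Let $B$ be the event that some $y_l\notin Z_M$. The density $D$ of the true law with respect to the reference law is proportional to a quantity that is $\Theta(1)$ everywhere and equals $1$ outside $B$. Hence
$$D=\Theta(1),\qquad |D-1|=O(\rho+\mathbf 1_B),\qquad \mathbb E_0(D-1)^2=O(\rho).$$
In particular, the label law is $(1+O(\rho))\sigma$.

Let $\|f\|=1$, so that $\mathbb E_0f(v_i)^2=O(1)$ for each anchor $i$. Let $\hat f^0$ be the conditional mean under the reference law. Each label has probability $\Omega(1)$, so Cauchy–Schwarz gives $\hat f^0=O(1)$ and $\hat f=\hat f^0+O(\sqrt\rho)$.

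Under the reference law, condition on the $\Gamma_M$-labels. Lemma 2(b) holds for the $v_i$, because the other labels can be averaged out. For distinct anchors $i,j$, it follows that
$$\mathbb E_0f(v_i)f(v_j)=\mathbb E_0\hat f^0(i,a_i)\hat f^0(j,a_j)+O(\rho).$$

It remains to bound $\mathbb E_0\mathbf 1_B|f(v_i)f(v_j)|$. Fix $l$, and assume by symmetry that $i\ne l$. Under the same conditioning, apply Lemma 2(b) to $|f(v_i)|$ and $g=\mathbf 1[y_l\notin Z_M]\,|f(v_j)|$. The mean of $g$ is at most $\sqrt\rho$ times the $L^2$ norm of $f(v_j)$. So the mean of $g|f(v_i)|$ is at most $\sqrt\rho+\rho$ times the product of the $L^2$ norms of $f(v_i)$ and $f(v_j)$. Averaging over the labels and summing over $l$ gives $O(\sqrt\rho)$. Thus (S2) holds with error $O(\sqrt\rho)$.

In a sampled network, Lemma 1(a) shows that the label law converges, and that the conditional means of $f$ differ from those of $\bar f$ by $o(1)\|f\|$. Lemma 1(c) then transfers (S2). ∎

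## S2 Networks with prescribed eigenvalues and conductances

### S2.1 Analysis of a kernel with two parameters

We need a kernel that sets the eigenvalue and the conductance separately. Its labels form two cycles, which we call layers. Movement around the cycles will determine the eigenvalue, and movement between the layers will determine the conductance. The same mechanism underlies the ladder-like examples of Guattery and Miller (3).

Let $m$ be the least number of links crossing a bipartition of the motif that separates two anchors. Take $L\ge3$ and $h_1,h_2\in(0,1]$. On $\Gamma=\mathbb Z_L\times\mathbb Z_2$, let $\kappa(t,b)=\kappa_1(t)\kappa_2(b)$, where
$$\kappa_1(0)=\kappa_2(0)=1,\qquad\kappa_1(\pm1)=h_1^{1/m},\qquad\kappa_2(1)=h_2^{1/m},$$
and $\kappa_1(t)=h_1L^{-k-1}$ for all other $t$.

**Lemma 4.** *Let $C$ be sufficiently large in terms of $k$. Suppose that $M$ is $\delta$-governed by this kernel in a template or network, with $\delta\le\min(h_1/L^2,h_2)/C$. Then*
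$$\frac1C\min\Big(\frac{h_1}{L^2},h_2\Big)\le\lambda_M\le\frac{Ch_1}{L^2},\qquad \frac1C\min\Big(\frac{h_1}{L},h_2\Big)\le\phi^*_M\le Ch_2.$$
*In a network with $h_2\ge Ch_1/L^2$, every sweep set has motif conductance at least $h_1/(CL)$.*

*Proof.* Constants hidden in $O$, $\Omega$ and $\lesssim$ depend only on $k$, and not on $C$.

*Upper bounds.* Under $\sigma$ the two label coordinates are independent, and the law is invariant under translation. Fix $t_1=0$. At most $3^{k-1}$ tuples $(t_i)$ have all link differences in $\{0,\pm1\}$. Any of these that separates two anchors has weight at most $h_1$. All remaining tuples together weigh at most $h_1/L^2$. So the cyclic distance between two anchors has mean square $O(h_1)$, and the test function $\cos(2\pi t/L)$ gives $\lambda_M\lesssim h_1/L^2$. Similarly, the anchors meet both layers with probability $O(h_2)$, so $\phi^*_M\lesssim h_2$.

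*Lower bounds.* Put $\Delta_2(x,y)=(x-y)^2$. For $x,y\in[0,1]$, put $\Delta_1(x,y)=x+y-2xy$, the probability that two independent coins with these biases disagree. For $p\in\{1,2\}$ and $r\ge1$,
$$\Delta_p(x_0,x_r)\le r^{p-1}\sum_{j=1}^r\Delta_p(x_{j-1},x_j).$$
Write $\mathcal D_p=\mathbb E\Delta_p(\hat f_I,\hat f_J)$ and $\|f-\hat f\|^2=\mathbb E(f(v_I)-\hat f_I)^2$. By (S2),
$$\mathcal E(f)\ge\|f-\hat f\|^2+\tfrac12\mathcal D_2-\delta\|f\|^2,\qquad \mathrm{cut}(f)\ge\mathcal D_1-2\delta\,\mathbb Ef,\tag{S3}$$
the second inequality holding for $f$ with values in $[0,1]$.

Fix a bipartition with $m$ crossing links that separates anchors $i_0$ and $j_0$. All labels are equal with probability $\Omega(1)$. They are constant on each side, with $a_{j_0}-a_{i_0}=(1,0)$, with probability $\Omega(h_1)$. For the difference $(0,1)$ the probability is $\Omega(h_2)$. In each event, $a_{i_0}$ is uniform up to a constant factor. Writing $F(a)=\hat f(i_0,a)$, we obtain, for uniform $a$ and each anchor $i$,
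$$\begin{aligned}\mathbb E\Delta_p(\hat f(i,a),F(a))&\lesssim\mathcal D_p,\\ \mathbb E\Delta_p(F(a),F(a+(1,0)))&\lesssim\mathcal D_p/h_1,\\ \mathbb E\Delta_p(F(a),F(a+(0,1)))&\lesssim\mathcal D_p/h_2.\end{aligned}\tag{S4}$$
Here we pass through the anchor $j_0$ where necessary.

Let $z,z'$ be independent uniform pairs $(i,a)$. Chaining (S4) along at most $L$ steps of the cycle gives
$$\mathbb E\Delta_p(\hat f(z),\hat f(z'))\lesssim\begin{cases}(L^p/h_1)\,\mathcal D_p&\text{if both are drawn from one given layer},\\(L^p/h_1+1/h_2)\,\mathcal D_p&\text{if both are unrestricted}.\end{cases}\tag{S5}$$
The same holds for the law of $(I,a_I)$, which is uniform up to a factor $1\pm\delta$.

We have $\operatorname{Var}f=\|f-\hat f\|^2+\operatorname{Var}\hat f_I$. For $f$ of mean zero and norm one, (S3) and (S5) therefore give
$$1\lesssim(L^2/h_1+1/h_2)(\mathcal E(f)+\delta).$$
For $f$ with values in $[0,1]$ and mean $\mu\le1/2$, they give
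$$\mu\le2\mu(1-\mu)\lesssim(L/h_1+1/h_2)(\mathrm{cut}(f)+2\delta\mu).$$
For large $C$ the terms with $\delta$ can be absorbed. This proves both lower bounds.

*Sweep sets.* Let $S$ be a sweep set or its complement, with $\pi(S)\le1/2$, and suppose that $\phi_M(S)<h_1/(CL)$. Shifting and rescaling the eigenfunction gives a function $g$ with
$$\|g\|=1,\qquad\mathcal E(g)\le\lambda_M\lesssim h_1/L^2,\qquad g\le0\text{ on }S,\qquad g\ge0\text{ off }S.$$

Let $\mu_b$ be the conditional measure of $S$ in layer $b$, and say $\mu_0\ge\mu_1$. Applying (S3) and (S5) to $\mathbf 1_S$ gives $\mu_0(1-\mu_0)\lesssim\pi(S)/C\le\mu_0/C$. Thus $\mu_0\ge1-O(1/C)$. Since $\pi(S)\le1/2$, the set $S$ differs from layer $0$ in measure $O(1/C)$.

Let $\chi$ be $-1$ on layer $0$ and $1$ on layer $1$. By Cauchy–Schwarz, $\mathbb E|g|\le\mathbb Eg\chi+O(C^{-1/2})$. For $g$, (S3) gives $\mathcal D_2\lesssim h_1/L^2$. Since $\chi$ depends only on the label, the first and third lines of (S4) give
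$$|\mathbb Eg\chi|\lesssim\delta+\sqrt{\mathcal D_2/h_2}\lesssim C^{-1/2}.$$
Hence $\mathbb E|g|\lesssim C^{-1/2}$.

By the second line of (S4), the squared increments of $\hat g(i_0,\cdot)$ around a layer sum to $O(1/L)$. This function therefore varies by $O(1)$ on each layer. With the first line of (S4) and $\mathbb E\hat g_I^2\le1$, it follows that $\hat g=O(1)$ everywhere. Consequently
$$1=\|g-\hat g\|^2+\mathbb E\hat g_I^2\lesssim h_1/L^2+\mathbb E|g|\lesssim C^{-1/2},$$
a contradiction for large $C$. ∎

### S2.2 Simultaneous realization for a family of motifs

Constant-factor estimates suffice to hit exact targets, because we can adjust all the parameters continuously. We use the Poincaré–Miranda theorem (7): a continuous map from a box in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for each $j$, its $j$th coordinate is negative on the lower $j$th face and positive on the upper one.

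**Theorem 5.** *Let $\mathcal F$ be a finite family of connected motifs with pairwise non-isomorphic patterns. There is a constant $K$, depending only on $k_{\max}$, for which the following holds. For each $M\in\mathcal F$, choose one of these targets:*

1. *a value $\ell_M\in[0,1]$ for $\lambda_M$;*
2. *if $M$ has at most three anchors, a value $c_M\in[0,1/2]$ for $\phi^*_M$;*
3. *values $(\ell_M,c_M)$ for $(\lambda_M,\phi^*_M)$, with $0<K\ell_M\le c_M\le\sqrt{\ell_M}/K$.*

*For every $\varepsilon>0$, some network meets all the targets to within $\varepsilon$, and each $W_M$ is a connected graph on all its nodes. For each motif with a target of the third type, every sweep set has motif conductance at least $\sqrt{\ell_M}/K$.*

*Proof.* Take $C\ge1$ valid in Lemma 4 for all sizes up to $k_{\max}$, and set $K=32C^3$. We give each motif a kernel with one parameter for each target value, omitting the subscript $M$.

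For the first two types, we may assume that the target is interior to its interval. Take $\Gamma=\mathbb Z_2$, $\kappa(0)=1$ and $\kappa(1)=h\in[h_0,1]$, and suppose that $M$ is $\delta$-governed by $\kappa$.

At $h=h_0$, using the label as a test function shows that $\lambda$ and $\phi^*$ are $O(h_0)$. They are below the target when $h_0$ is small.

At $h=1$, the law $\sigma$ is uniform. Let $f$ have mean zero and norm one, and let $\mu_i$ be the average of $\hat f(i,\cdot)$. Then
$$\mathbb Ef(v_I)f(v_J)\le\mathbb E\mu_I\mu_J+O(\delta)\le(\mathbb E\mu_I)^2+O(\delta)=O(\delta).$$
So $\lambda\ge1-O(\delta)$. With at most three anchors, also $\phi^*\ge\lambda/2$, an inequality that passes from networks to templates by Lemma 1(d). The relevant quantity is therefore above the target when $\delta$ is small.

For the third type, use the kernel of Lemma 4 with
$$L=\lfloor(2C\ell)^{-1/2}\rfloor,\qquad \frac{h_1}{L^2}\in\Big[\frac{\ell}{2C},\,2C\ell\Big],\qquad h_2\in\Big[\frac{c}{2C},\,2Cc\Big].$$
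The hypothesis implies $\ell\le K^{-4}$, so $L\ge3$. Throughout these ranges,
$$\frac1{16C^2}\le h_1\le1,\qquad \frac{Ch_1}{L^2}\le h_2\le\frac{\sqrt\ell}{16C^2}\le\frac{h_1}{L}.$$
For small $\delta$, Lemma 4 places $\lambda$ within a factor $C$ of $h_1/L^2$, and $\phi^*$ within a factor $C$ of $h_2$. Each is thus below its target at the lower end of its own parameter range, and above it at the upper end.

Together the parameters range over a compact box, on which all kernels are bounded below by some $\kappa_0>0$. Choose $\delta$ so small that the preceding estimates hold with $2\delta$ throughout the box, and apply Lemma 3. The resulting template depends continuously on the parameters. By the Poincaré–Miranda theorem, some choice of parameters meets every target exactly.

Lemma 1 now gives the network. Each motif is $2\delta$-governed in it. For the third type, Lemma 4 bounds the conductance of every sweep set below by $h_1/(CL)\ge\sqrt\ell/K$. ∎

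Taking $c_M=K\ell_M$, with $\ell_M$ small and $\varepsilon$ smaller still, makes the algorithm return conductance $\Omega(\sqrt{\phi_M^*})$. The exponent in Theorem 6 of (1) is therefore optimal for each connected motif to which that theorem applies.

We can also let the family grow while $\varepsilon\to0$. Every function from the isomorphism classes of connected simple motifs to $[0,1]$ is then the pointwise limit of $M\mapsto\lambda_M$ along some sequence of networks.

## S3 Networks with prescribed clusters

To determine a best cluster exactly, we must also control the nodes outside the motif's zone, although they carry very little of its volume. We do so by making label changes rare everywhere.

**Theorem 6.** *Let $\mathcal F$ be as in Theorem 5 and let $r\ge2$. For each $M$, choose a nonempty proper subset $R_M$ of $\{1,\dots,r\}$. There is $c>0$, depending only on $r$ and $k_{\max}$, such that for every $\varepsilon>0$ some network, partitioned into equal blocks $V_1,\dots,V_r$, has the following properties for all $M\in\mathcal F$.*

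1. *$W_M$ is a connected graph on all the nodes.*
2. *The set $S_M=\bigcup_{a\in R_M}V_a$ and its complement are the only minimizers of $\phi_M$ among all sets, and $\phi_M(S_M)\le\varepsilon$.*
3. *Every other nonempty proper union of blocks has motif conductance at least $c$.*

*Proof.* Write $k=k_{\max}$ and $\beta=r^{-k}/(16k)$. Let $\beta'\le\beta$ and $\rho\le1/4$ be small, and take $Y$ from Lemma 2. On $Y\times\{1,\dots,r\}$, define the weight between $(y,a)$ and $(y',a')$ as $w_\tau(y,y')$ times

- $1$, if $a=a'$;
- $\beta$, if $a\ne a'$, both $y$ and $y'$ lie in some $Z_M$, and $a,a'$ are on the same side of $R_M$;
- $\beta'$, otherwise.

Sample a large network, and let $V_a$ consist of the nodes with label $a$. Property 1 follows from Lemma 1.

Fix $M$, and condition on $(y_i)$ in the template. Each constant labeling has weight $1$. Every other labeling has weight at most $\beta$, since $M$ is connected. The total weight is at most $r+1$. By Lemma 1(a), each block has $\pi(V_a)\ge1/(2r)$. Also, among the instances anchored at any given node, a fraction at most $2r^k\beta=1/(8k)$ leave that node's block.

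The set $S_M$ separates the anchors with probability at most $\rho+r^k\beta'+o(1)$. Any nontrivial union other than $S_M$ and its complement separates two labels $a,a'$ on the same side of $R_M$. When all $y_i$ lie in $Z_M$, giving one anchor the label $a$ and all other nodes the label $a'$ has weight at least $\beta^k$. This proves property 3 with $c=\beta^k/(k(r+1))$. Choose $\rho$ and $\beta'$ so that
$$\phi_0:=\phi_M(S_M)<\min(\varepsilon,\,c,\,1/(8k)).$$

It remains to consider a set $T$ that splits a block. Each block induces a network sampled from $Y$. By Lemmas 1 and 2(c), that network has $\lambda_M\ge1/2$, and by Equation 1 it has $\phi_M^*\ge1/(2k)$.

In each block split by $T$, move the part of smaller within-block volume to the other side. This produces a union of blocks $T'$, possibly empty or everything. Let $U\ne\emptyset$ be the set of moved nodes.

The within-block volume of $U$ is at least $\mathrm{vol}_M(U)/2$. So $T$ cuts at least $\mathrm{vol}_M(U)/(4k)$ instances lying within blocks, while $T'$ cuts none. Among the remaining instances, only those with an anchor in $U$ can change status, and there are at most $\mathrm{vol}_M(U)/(8k)$ of these. Hence
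$$\begin{aligned}\mathrm{cut}_M(T,\bar T)&\ge\mathrm{cut}_M(T',\bar T')+\mathrm{vol}_M(U)/(8k)\\&>\phi_0\big[\min(\mathrm{vol}_M(T'),\mathrm{vol}_M(\bar T'))+\mathrm{vol}_M(U)\big]\\&\ge\phi_0\min(\mathrm{vol}_M(T),\mathrm{vol}_M(\bar T)).\end{aligned}$$
This proves property 2. ∎

## S4 The number of independent motifs on a given set of nodes

We now fix an even number $n$ of nodes and allow arbitrary bisections. Logarithms are to base two. Call a simple $k$-node motif *robust* if it stays weakly connected whenever fewer than $k/4$ nodes are deleted.

Robust motifs can be planted directly. The difficulty is to plant nearly $n^2$ instances without assembling any others by accident.

**Theorem 7.** *Let $n$ be even and sufficiently large, and let $1400\le k\le2\sqrt{\log n}$. Let $\mathcal F$ be a family of at most $n^{1-700/k}$ robust $k$-node motifs. For any sets $S_M$ of $n/2$ nodes, there is a network on the $n$ nodes in which each $W_M$ has exactly two components, $S_M$ and $\bar S_M$. Each component has second normalized Laplacian eigenvalue at least $1-o(1)$.*

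*Conversely, suppose that for some family of motifs, every assignment of bisections is realized by the unique best clusters of an $n$-node network. Then the family has at most $(1+o(1))n$ members.*

*Proof.* There are fewer than $2^{n^2}$ networks and $2^{(1-o(1))n}$ bisections, which proves the converse.

For the construction, put $d=\log^2n$. For each $M$, make each $k$-subset of $S_M$ or of $\bar S_M$ an *$M$-candidate*, independently with probability $d/\binom{n/2-1}{k-1}$. Two candidates, for the same or different motifs, *conflict* if they share at least two nodes. Discard every candidate that is in a conflict. Place a copy of its motif on each survivor, and add no other links. Every survivor induces exactly its motif.

For $j\ge2$, the expected number of candidates containing a given $j$-set is at most
$$|\mathcal F|\,d\,(2k/n)^{j-1}\le\mu_j:=d(2k)^jn^{-(j-2)-700/k}.\tag{S6}$$
Note that $n^{1/k}\ge2^{\sqrt{\log n}/2}$ exceeds every fixed power of $\log n$.

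*No accidental instances.* Suppose that a $k$-set $U$ is not a survivor but induces a robust motif. Its links are covered by *traces*, the intersections of $U$ with survivors that have between $2$ and $k-1$ nodes. Give a trace of size $j$ the cost
$$c(j)=j-2+(700-j)/k,$$
shared equally among its nodes. We claim that the total cost is at least $k+1$.

A node's share is $349/k$ when $j=2$. It is at least $1/4\ge349/k$ when $j\ge3$, and at least $1-81/k$ when $j\ge k/40$.

Each node has at least $k/4$ neighbors in $U$. If all its traces have size below $k/40$, it lies either in at least five traces of size at least three, or in at least $3k/20$ traces of size two. It then receives at least $5/4$. Thus every node receives at least $1-81/k$, and a node lying in two or more traces receives at least $1-81/k+349/k$.

At least $k/4$ nodes lie in two or more traces. This is clear if all nodes do. Otherwise some node lies in just one trace $U_1$. Deleting the nodes of $U_1$ that lie in further traces separates that node from the nonempty set $U\setminus U_1$, so robustness gives the bound. The total cost is therefore at least $k-81+349/4\ge k+1$, as claimed.

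Distinct traces come from distinct candidates, which are chosen independently. Also $\mu_j=d(2k)^jn^{-c(j)-j/k}$. Summing over $U$ and over all collections of traces of cost at least $k+1$ bounds the probability of an accidental instance by
$$n^k\,n^{-k-1}\prod_{j=2}^{k-1}\big(1+d(2k)^jn^{-j/k}\big)^{\binom kj}\le\frac1n\exp\Big(d\sum_{j\ge2}(2k^2n^{-1/k})^j\Big)=O(1/n).$$

*Few discarded candidates.* With probability $1-O(n^3(2kd/n)^5)$, no pair of nodes lies in five candidates for the same motif.

Fix $M$ and a node $u$, and consider the conflicts involving an $M$-candidate at $u$. Their expected number is at most $dk^2\mu_2\le1$. By independence, the probability that there are $t$ of them, no two sharing a candidate, is at most $1/t!$. This is the argument of Erdős and Tetali (8). Taking $t=\lceil\log n\rceil$ allows a union bound over $M$ and $u$.

A maximal such collection thus involves fewer than $2t$ candidates. Every discarded $M$-candidate at $u$ is one of these or conflicts with one of them. Each of them conflicts with at most $4k$ of the $M$-candidates at $u$, since the two must share a node other than $u$. So only $O(k\log n)=o(d)$ of the $M$-candidates at $u$ are discarded.

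*Expansion.* We use the matrix Chernoff bound (9). Consider a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose expectation has least eigenvalue $\mu$. Its least eigenvalue is below $(1-\eta)\mu$ with probability at most $ne^{-\eta^2\mu/(2R)}$.

Apply this to the clique Laplacians of the $M$-candidates in one half, restricted to the vectors orthogonal to constants. Here $R=k$ and $\mu\ge d(k-1)$. Taking $\eta=(\log n)^{-1/4}$ allows a union bound over all motifs and both halves. Likewise, the scalar Chernoff bound shows that each node lies in $(1+o(1))d$ candidates for each motif.

The discarded candidates form a Laplacian of norm $o(dk)$. In each half, the remaining Laplacian therefore has second eigenvalue at least $(1-o(1))d(k-1)$ and degrees $(1+o(1))d(k-1)$. This gives the normalized bound, and in particular connectivity. ∎

Call a family *free on $n$ nodes* if every assignment of bisections to its members is realized by their unique best clusters in some $n$-node network. The number of motifs grows so quickly with their size that the two halves of Theorem 7 nearly meet. Let $q_k=2^{k(k-1)}/k!$, and let $k_*(n)\sim\sqrt{\log n}$ be the largest $k$ with $q_k\le n$.

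**Corollary 8.** *Consider simple connected directed motifs on $k$ nodes, up to isomorphism, with $n$ even and $k,n\to\infty$. If $k\le k_*(n)-1402$, a family containing a $1-o(1)$ fraction of them is free on $n$ nodes. If $k\ge k_*(n)+2$, every free family contains an $o(1)$ fraction of them.*

*Proof.* There are $(1+o(1))q_k$ directed patterns up to isomorphism (10). In almost every labeled pattern, each two nodes have $(9/16+o(1))k$ common neighbors, which makes it robust. So at least $(1-o(1))q_k$ isomorphism classes are robust.

We have $q_{k+1}\ge2^kq_k$ and $\log q_k\le k^2$. In the first case, $\log n\ge\log q_k+1402k$, so
$$(1-700/k)\log n\ge\log q_k-700k+701k\ge\log(2q_k).$$
Theorem 7 then applies to the family of all robust motifs. In the second case, $q_k\ge2^{k_*}n$, and the converse part of Theorem 7 applies. ∎

For a free family, any summary of a network from which the best clusters can be recovered needs $(1-o(1))n$ bits per motif in the worst case. Storing the clusters separately is then asymptotically optimal.

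## S5 Connections to earlier work and limits of the construction

Theorem 5 of (2) gives edge expanders that are not triangle expanders. It also gives the reverse separation, assuming a triangle expander of diameter at least three. Our Theorem 5 extends this comparison of two motifs to arbitrary finite families and arbitrary values.

Erdős, Lovász and Spencer (11) showed that the densities of connected graphs vary independently over some open set. The monomial argument in Lemma 2 is a rooted version of the classical independence argument behind such results. Globally, densities obey many inequalities, and deciding which linear ones hold is impossible in general (12). By contrast, motif eigenvalues fill a whole cube in the limit.

Tensor powers and typical strings are established tools for comparing homomorphism counts (13). Lemma 1 uses standard sampling arguments from graph limits (14). Prescribing spectra goes back to Colin de Verdière (15), and pairing a realization theorem with a counting bound follows McGarvey and Stearns (16, 17).

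The networks of Theorems 5 and 6 are highly inhomogeneous, and Theorem 5 would be false without some inhomogeneity. Consider a $d$-regular undirected network that has both triangles and open wedges, with every node in equally many triangles. Summing over two-edge paths gives
$$L_{\rm wedge}+3L_{\rm triangle}\preceq6(d-1)L_{\rm edge}$$
for the unnormalized motif Laplacians. Both matrices on the left have constant diagonal, and the whole left side has diagonal $3d(d-1)$. Evaluating on the second eigenvector of $L_{\rm edge}$ yields
$$\min(\lambda_{\rm wedge},\lambda_{\rm triangle})\le2\lambda_{\rm edge}.$$

We leave open the classification of such relations for homogeneous networks, and of the relations between different anchor sets on the same pattern. We also do not know whether Theorems 5 and 6 can be realized, for all connected motifs up to a given size, by networks of size polynomial in the number of motifs.

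## References

1. A. R. Benson, D. F. Gleich, J. Leskovec, Higher-order organization of complex networks, *Science* **353** (2016); arXiv:1612.08447.
2. C. E. Tsourakakis, J. Pachocki, M. Mitzenmacher, Scalable motif-aware graph clustering, *WWW* (2017); arXiv:1606.06235.
3. S. Guattery, G. L. Miller, On the quality of spectral separators, *SIAM J. Matrix Anal. Appl.* **19** (1998).
4. F. Chung, Four proofs for the Cheeger inequality and graph partition algorithms, *Proc. ICCM* (2007).
5. C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics* (1989).
6. H. S. Witsenhausen, On sequences of pairs of dependent random variables, *SIAM J. Appl. Math.* **28** (1975).
7. W. Kulpa, The Poincaré–Miranda theorem, *Amer. Math. Monthly* **104** (1997).
8. P. Erdős, P. Tetali, Representations of integers as the sum of k terms, *Random Structures Algorithms* **1** (1990).
9. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012).
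10. F. Harary, E. M. Palmer, *Graphical Enumeration* (Academic Press, 1973).
11. P. Erdős, L. Lovász, J. Spencer, Strong independence of graphcopy functions, in *Graph Theory and Related Topics* (1979).
12. H. Hatami, S. Norine, Undecidability of linear inequalities in graph homomorphism densities, *J. Amer. Math. Soc.* **24** (2011).
13. S. Kopparty, B. Rossman, The homomorphism domination exponent, *European J. Combin.* **32** (2011).
14. L. Lovász, *Large Networks and Graph Limits* (AMS, 2012).
15. Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, *Ann. Sci. École Norm. Sup.* **20** (1987).
16. D. C. McGarvey, A theorem on the construction of voting paradoxes, *Econometrica* **21** (1953).
17. R. Stearns, The voting problem, *Amer. Math. Monthly* **66** (1959).
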